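\documentclass{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[Joint versus separate tests of shape restrictions]{\textbf{JOINT VERSUS SEPARATE TESTS OF SHAPE RESTRICTIONS}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Monotonicity, convexity, S-shape, higher order derivatives. Multiple testing. Separation rates. Error bounds.}

\begin{abstract}
We compare a joint test of several restrictions on the signs of the derivatives of a regression function with testing them one at a time. For every set of orders and signs, we find the exact exponent $\gamma$ such that a function within $\eps$ of each restriction is within $O(\eps^{\gamma})$ of a function satisfying all of them. No smoothness is assumed. In the partial sums metric, a joint test detects alternatives at distance $n^{-1/2}$, whereas the best separate tests need $n^{-\gamma/2}$, up to a logarithmic factor. Nothing is lost for one order, two consecutive orders, or three consecutive orders whose outer signs agree. In every other case the loss is a power of $n$.
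\end{abstract}

\maketitle

\section{\textbf{INTRODUCTION}}

Economic theory seldom delivers just one qualitative prediction. A cost function is increasing and convex, and a diffusion curve is increasing and S-shaped. The utility of a risk averse, prudent and temperate agent has four derivatives of alternating signs, see Eeckhoudt and Schlesinger \cite{ES}. A researcher can confront such a list with data in two ways. One is to test each item and to reject the theory if some item is rejected. The other is to build a test for the whole list.

Suppose that the data follow
\begin{equation}\label{model}
y_i=m(x_i)+u_i,\qquad E[u_i\mid x_i]=0,\qquad x_i\in[0,1],
\end{equation}
and that the list is
\begin{equation}\label{null}
H_0:\quad d_r\, m^{(r)}\ge 0\quad\text{for all } r\in R,
\end{equation}
where $R$ is a finite set of positive integers and $d_r\in\{-1,1\}$. This is Example 1 of Komarova and Hidalgo \cite{KH}, with their constants $c_r$ equal to zero. They present the ability to test several restrictions at once as an advantage of their method. In their application to hospital data they report three tests: of monotonicity, of convexity, and of the two together.

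We ask whether a test of the third kind can detect something that tests of the first two kinds, however well designed, must miss. For a fixed number of linear inequalities on a fixed number of parameters, the gain is at most a constant factor, by Hoffman's \cite{Hoffman} error bound. For (\ref{null}), the answer depends on the orders and the signs.

\begin{example}[monotonicity and convexity]\label{ex1}
Let $R=\{1,2\}$. A convex function that fails to increase does so on an interval starting at $0$. Flattening it there makes it increasing and keeps it convex. We should therefore expect little from a joint test.
\end{example}

\begin{example}[increasing S-shape]\label{ex2}
Let $H_0$ state that $m'\ge0$ and $m'''\le0$, and take $m(x)=(x-\tau)^2$ with $\tau>0$ small. The second restriction holds. Flattening $m$ on $[0,\tau]$ restores the first at an $L^2$ cost of order $\tau^{5/2}$. Hence no test of either restriction has power unless $\tau$ is at least of order $n^{-1/5}$. However, the flattened function violates the second restriction. We shall see that the distance to $H_0$ is of order $\tau$, and that a joint test rejects as soon as $n^{1/2}\tau\to\infty$.
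\end{example}

\begin{example}[higher order risk attitudes]\label{ex3}
Let $R=\{1,\dots,k\}$ and $d_r=(-1)^{r+1}$. The cases $k=2,3,4$ successively add risk aversion, prudence and temperance to monotonicity. It turns out that $k=3$ behaves like Example \ref{ex1}, and $k=4$ like Example \ref{ex2}.
\end{example}

We settle the question for all orders and signs. The central result is deterministic. It bounds the distance to $H_0$ by a power of the largest distance to a single restriction, and it identifies the best power. The rates of joint and separate testing follow from it.

\subsection{\textbf{LITERATURE REVIEW ON JOINT RESTRICTIONS}}

Optimal rates for a single restriction are studied by D\"umbgen and Spokoiny \cite{DS}, Juditsky and Nemirovski \cite{JN} and Baraud et al.\ \cite{BHL}. The last paper covers the sign of a derivative of any order, and handles two-sided bounds on a derivative by combining separate tests. Joint tests are available from \cite{KH}, Fang and Seo \cite{FS} and Fang \cite{Fang}. The tests that we use for upper bounds are of a known type: they reject when a confidence ball misses the null hypothesis, as in Davies et al.\ \cite{DKM}. See also Durot \cite{Durot} for a test based on partial sums. That a joint hypothesis can be rejected while none of its components is rejected is Gabriel's \cite{Gabriel} failure of consonance. We are not aware of earlier work that measures this effect for shape restrictions.

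In convex analysis, a linear bound on the distance to an intersection is called linear regularity, see Bauschke and Borwein \cite{BB}. H\"older bounds are known for several classes of finite dimensional problems, see for instance Sturm \cite{Sturm}, but our cones are infinite dimensional. The closest result that we know is due to Chen et al.\ \cite{Chen}. They show that monotone rearrangement followed by the greatest convex minorant produces a function with both shapes. Their contraction properties yield a linear bound for Example \ref{ex1} in the supremum norm. We determine all the sign patterns for which a linear bound holds in $L^2$, and the sharp exponent for all the others.

Two ingredients of the proof are classical. One is the averaging argument behind inequalities of Landau--Kolmogorov type. The other is the Sz\'asz--Kantorovich operator, which preserves the signs of all derivatives, see Butzer \cite{Butzer} and Ditzian and Totik \cite{DT}.

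Section \ref{sec2} defines the exponent and gives our conditions. Section \ref{sec3} states the results and Section \ref{sec4} concludes. Appendix A contains the proofs, which rest on four lemmas collected in Appendix B.

\section{\textbf{METHODOLOGY AND REGULARITY CONDITIONS}}\label{sec2}

\subsection{\textbf{CONES, DISTANCES AND THE EXPONENT}}

Let $s=\max R$ and
\[
\M_r=\{m\in L^2(0,1):\ d_rm^{(r)}\ge0\},\qquad \M_0=\bigcap_{r\in R}\M_r ,
\]
where derivatives are taken in the sense of distributions. These are closed convex cones. Besides the $L^2$ norm $\|\cdot\|_2$, we use the partial sums (cusum) norm and the scan norm,
\[
\|v\|_c=\sup_J\Big|\int_Jv\Big|,\qquad \|v\|_*=\sup_J|J|^{-1/2}\Big|\int_Jv\Big|,
\]
where $J$ ranges over the subintervals of $(0,1)$. Then $\|v\|_c\le\|v\|_*\le\|v\|_2$. The corresponding distances are denoted by $\dist_c$, $\dist_*$ and $\dist_2$.

\begin{definition}\label{def}
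The \emph{top block} $T\subset R$ consists of $s$, of $s-1$ if it belongs to $R$, and of $s-2$ if it belongs to $R$ and $d_{s-2}=d_s$. An order $r\in R$ is \emph{aligned} if every $j\in R$ with $j\ge r$ has the parity of $s$ and satisfies $d_j=d_s$. Put
\[
a_r=\begin{cases}
(2r+3)/4 & \text{if $r=s-2$ is aligned,}\\
1 & \text{for the other } r\in T,\\
(2r+5)/4 & \text{if $r\notin T$ is aligned,}\\
(2r+3)/2 & \text{if $r\notin T$ is not aligned,}
\end{cases}
\qquad\qquad \gamma=\frac1{\max_{r\in R}a_r}.
\]
\end{definition}

These values have an informal explanation. Suppose that $d_rm^{(r)}$ has a negative dip of depth $\eta$ and width $w$. If only restriction $r$ matters, the dip can be repaired locally at an $L^2$ cost of order $\eta w^{r+1/2}$. A restriction of higher order may forbid a local repair, and the cost then rises to $\eta$. At an end of the support the dip can be as narrow as $w=\eta$, which gives the last value. For aligned orders, such dips can still be repaired locally. The worst dip is then an interior parabola, with $w=\eta^{1/2}$, which gives the third value. For $r=s-2$ it is an interior corner, with $w=\eta$, whose repair costs only its area $\eta^2$. This gives the first value.

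\medskip
\noindent\textbf{Examples \ref{ex1}--\ref{ex3} (Cont.).} The table lists these and some related cases. Its last column anticipates Theorem \ref{th2} and ignores logarithms.
\begin{center}
\begin{tabular}{llll}
\hline\hline
Orders & Signs & $\gamma$ & Separate tests\\ \hline
$1,2$ & any & $1$ & $n^{-1/2}$\\
$1,2,3$ & $+,-,+$ & $1$ & $n^{-1/2}$\\
$1,3$ & $+,+$ & $4/5$ & $n^{-2/5}$\\
$1,5$ & $+,+$ & $4/7$ & $n^{-2/7}$\\
$1,3$ & $+,-$ & $2/5$ & $n^{-1/5}$\\
$1,2,3$ & $+,+,-$ & $2/5$ & $n^{-1/5}$\\
$1,\dots,k$ with $k\ge4$ & alternating & $2/(2k-3)$ & $n^{-1/(2k-3)}$\\ \hline
\end{tabular}
\end{center}

\subsection{\textbf{THE TESTING PROBLEM}}

The statistical results use two conditions.

\begin{description}
\item[\emph{Condition C1}] The pairs $(x_i,u_i)$, $i=1,\dots,n$, are independent and identically distributed. The density $f$ of $x_i$ satisfies $0<f_0\le f\le f_1<\infty$ on $[0,1]$. The error $u_i$ is $N(0,\sigma^2)$, $\sigma>0$, and is independent of $x_i$.
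\item[\emph{Condition C2}] $m\in\F$, the set of functions on $[0,1]$ whose supremum norm and total variation add up to at most $1$.
\end{description}

Fix $\alpha\in(0,1/2)$. A \emph{joint test} is any test with level $\alpha$ over $\M_0\cap\F$. A \emph{separate procedure} consists of tests of $\M_r\cap\F$, $r\in R$, whose levels add up to at most $\alpha$. It rejects when one of them rejects. These tests are otherwise arbitrary. In particular, each may use all the data and may be designed with the other restrictions in mind.

Let $\rho_n^{\rm joint}$ be the infimum of those $\rho$ for which some joint test has power at least $1-\alpha$ at every $m\in\F$ with $\dist_c(m,\M_0)\ge\rho$. Define $\rho_n^{\rm sep}$ in the same way for separate procedures.

\section{\textbf{JOINT AND SEPARATE TESTS}}\label{sec3}

\subsection{\textbf{THE DISTANCE TO THE JOINT HYPOTHESIS}}

\begin{theorem}\label{th1}
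There are constants $C,c>0$, depending only on the orders and the signs, with the following properties.

$(\mathbf a)$ In each of the norms $\|\cdot\|_2$ and $\|\cdot\|_*$, every $m\in L^2(0,1)$ satisfies
\begin{equation}\label{main}
\dist(m,\M_0)\le C\,\|m\|^{1-\gamma}\,\max_{r\in R}\dist(m,\M_r)^{\gamma}.
\end{equation}
If $\gamma=1$, this also holds in the norm $\|\cdot\|_c$.

$(\mathbf b)$ For every $0<\eps\le c$ there are continuous functions $m_\eps\in\F$ and $m_{\eps,r}\in\M_r\cap\F$, $r\in R$, such that
\[
\max_{r\in R}\|m_\eps-m_{\eps,r}\|_2\le\eps,\qquad \dist_c(m_\eps,\M_0)\ge c\,\eps^{\gamma}.
\]
\end{theorem}

Part $(\mathbf b)$ uses the strongest of our norms for the separate distances and the weakest for the joint one. It therefore shows that $\gamma$ cannot be increased in (\ref{main}). Inspection of Definition \ref{def} gives the following classification.

\begin{corollary}\label{cor1}
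The cones $\M_r$, $r\in R$, are linearly regular in $L^2$, that is, (\ref{main}) holds with exponent $1$, if and only if $R=\{s\}$, or $R=\{s-1,s\}$, or $R=\{s-2,s-1,s\}$ with $d_{s-2}=d_s$.
\end{corollary}

\subsection{\textbf{POWER AND LOCAL ALTERNATIVES}}

\begin{theorem}\label{th2}
Assume Conditions C1 and C2. There are constants $C,c>0$ such that the following hold for all large $n$.

$(\mathbf a)$ $cn^{-1/2}\le\rho_n^{\rm joint}\le Cn^{-1/2}$.

$(\mathbf b)$ If $\gamma=1$, then $cn^{-1/2}\le\rho_n^{\rm sep}\le Cn^{-1/2}$. If $\gamma<1$, then
\[
c\,n^{-\gamma/2}\le\rho_n^{\rm sep}\le C\,(\log n/n)^{\gamma/2}.
\]

$(\mathbf c)$ If $\gamma<1$, there are alternatives $m_n\in\F$ at which a joint test has power tending to one, while every level $\alpha$ test of any single $\M_r\cap\F$ rejects with probability at most $\alpha+o(1)$.
\end{theorem}

In part $(\mathbf c)$ the data refute the theory, yet they cannot say which of its predictions has failed. This has nothing to do with the Bonferroni correction, since each separate test may use the full level $\alpha$.

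The tests behind the upper bounds depend on the model only through $f_0$ and $\sigma$. The lower bounds persist if $m$ is assumed to be infinitely differentiable. Indeed, the functions in Theorem \ref{th1}$(\mathbf b)$ can be replaced by their Bernstein polynomials of high degree, which preserve $\F$ and every $\M_r$, see Lorentz \cite{Lorentz}. A known numerical bound on the derivatives would define a different problem.

The logarithm in part $(\mathbf b)$ comes from scanning over intervals. It disappears for tests tailored to the alternative and to $f$. For such tests, the next corollary and the proof of the lower bound show that the threshold is exactly $n^{-\gamma/2}$.

\begin{corollary}\label{cor2}
Assume Conditions C1 and C2, and let $m_n\in\F$ satisfy $n^{\gamma/2}\dist_2(m_n,\M_0)\to\infty$. Then there are separate procedures whose power at $m_n$ tends to one.
\end{corollary}

\subsection{\textbf{OTHER PAIRS OF RESTRICTIONS}}

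Komarova and Hidalgo also consider strong convexity and several kinds of generalized convexity. When paired with monotonicity, these fall on opposite sides of the classification.

\begin{proposition}\label{prop}
Let $\M_1$ be the cone of nondecreasing functions.

$(\mathbf a)$ Let $\psi$ and $\chi$ be continuous and strictly increasing, and let $\mathcal C$ be the set of $g\in L^2(0,1)$ such that $\psi\circ g\circ\chi^{-1}$ is defined and convex. Then
\[
\dist_2(m,\mathcal C\cap\M_1)\le 2\dist_2(m,\mathcal C)+\dist_2(m,\M_1).
\]

$(\mathbf b)$ Let $\mathcal C=\{g\in L^2(0,1):g''\ge\lambda\}$ with $\lambda>0$. If $\dist_2(m,\mathcal C)$ and $\dist_2(m,\M_1)$ are at most $\eps$, and $\eps$ is small, then $\dist_2(m,\mathcal C\cap\M_1)\le C_\lambda\eps^{2/5}$. The exponent cannot be increased.
\end{proposition}

Part $(\mathbf a)$ covers log-convexity, $r$-convexity, $\rho$-convexity, and the mean convexities built from the arithmetic, geometric and harmonic means. Part $(\mathbf b)$ shows that the conclusion of Example \ref{ex1} is reversed when convexity is replaced by strong convexity, however small $\lambda$ is.

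\section{\textbf{CONCLUSION}}\label{sec4}

Whether a joint test of sign restrictions is worth building can be read from the orders and the signs. For monotonicity and convexity, with or without prudence of the matching sign, suitable separate tests attain the joint rate. Outside the three cases of Corollary \ref{cor1}, all separate tests lose a power of the sample size, and we have computed that power. We do not know whether the logarithm in Theorem \ref{th2}$(\mathbf b)$ is needed. We have also not classified restrictions $d_rm^{(r)}\ge c_r$ with general constants, for which Proposition \ref{prop}$(\mathbf b)$ shows that the answer is different.

\section{\textbf{APPENDIX A}}

Throughout, $C$ and $c$ denote positive constants that may change from line to line. Write $\phi_\pm=\max(\pm\phi,0)$, $D=-d/dx$ and $e_r=(-1)^rd_r$, so that $d_rg^{(r)}=e_rD^rg$. Put
\[
\I^r\phi(x)=\int_x^1\frac{(t-x)^{r-1}}{(r-1)!}\,\phi(t)\,dt,\qquad\text{so that}\quad D^r\I^r\phi=\phi .
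\]

Two orders $i,j\in R$ \emph{agree at the left end} if $e_i=e_j$, and \emph{at the right end} if $d_i=d_j$. The reflection $x\mapsto1-x$ exchanges these notions. Orders of opposite parity agree at exactly one end. Aligned orders agree with $s$ at both ends.

A \emph{layer} is a function $G$ with $D^iG\ge0$ for $0\le i\le s$. If $r$ agrees with $s$ at the left end, then $e_sG$ satisfies restriction $r$. For $g\in\M_s$, let $P$ be its Taylor polynomial of degree $s-1$ at $1/2$, the last derivative being taken from the right. Taylor's formula gives
\begin{equation}\label{dec}
g(x)=P(x)+e_sG(x)+d_sH(1-x),\qquad
G(x)=\int_{(0,1/2]}\frac{(t-x)_+^{s-1}}{(s-1)!}\,\mu(dt),
\end{equation}
where $\mu=d_sg^{(s)}\ge0$. Both $G$ and $H$ are layers that vanish beyond $1/2$. By Lemma \ref{l1}$(\mathbf b)$, the coefficients of $P$ are bounded by $C\|g\|_c$.

Let $A_k=(2^{-k-1},2^{-k}]$ for $k\ge0$. For $k\ge1$, let $[v]_k$ be the scan norm of $v$ restricted to $(2^{-k-3},2^{-k+1})$. Take $q=2$ when we work with $\|\cdot\|_2$, and $q=\infty$ when we work with $\|\cdot\|_*$. In both cases the sequence $([v]_k)$ has $\ell^q$ norm at most $C\|v\|$. For $\phi\ge0$, define
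\[
N_r(\phi)=\Big\|\big(2^{-k(r+1/2)}\sup_{A_k}\phi\big)_{k\ge0}\Big\|_{\ell^q}.
\]
All the functions constructed below are square integrable, because the estimates defining them also hold with $q=2$ and a finite right side.

\subsection{\textbf{PROOF OF THEOREM \ref{th1}$(\mathbf a)$}}

By homogeneity we take $\|m\|=1$. Let $\eps>\max_r\dist(m,\M_r)$. Since $0\in\M_0$, we may assume that $\eps$ is small. Put $\delta=\eps^\gamma$, so that
\begin{equation}\label{room}
\eps\le\delta^{a_r}\quad\text{for all }r\in R .
\end{equation}
We must find an element of $\M_0$ within $C\delta$ of $m$. Fix a polynomial $p$ of degree less than $s$ with $d_rp^{(r)}\ge1$ on $[0,1]$ for all $r\in R\setminus\{s\}$. It is obtained by choosing the coefficients successively, from the highest order down.

\medskip
\noindent\emph{Step 1: the top block.} We construct $g$ and $v_r$, $r\in R$, such that
\begin{equation}\label{step1}
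g\in\bigcap_{r\in T}\M_r,\qquad \|g-m\|\le C\delta,\qquad g-v_r\in\M_r,\qquad \|v_r\|\le C\eps .
\end{equation}
Start with $g\in\M_s$ within $\eps$ of $m$. If $s-1\in R$, then $g^{(s-1)}$ is monotone and we apply Lemma \ref{l3} with $r=s-1$. Truncation preserves monotonicity, so the new $g$ lies in $\M_{s-1}\cap\M_s$. If in addition $s-2\in T$, then $d_{s-2}g^{(s-2)}$ is now monotone and convex. So is its positive part, and we apply Lemma \ref{l3} with $r=s-2$. These operations move $g$ by at most $C\eps$. When $\gamma=1$ they complete the proof, in all three norms.

There remains the case where $r=s-2$ is aligned. Then $\phi=d_rg^{(r)}$ is convex. If $\phi\ge0$ there is nothing to do. Otherwise let $\{\phi<0\}=(a,b)$, $w=b-a$ and $\eta=\sup\phi_-$. By convexity, $\phi\le-\eta/4$ on the middle half of $(a,b)$. Lemma \ref{l1}$(\mathbf a)$ then gives $\eta w^{r+1/2}\le C\eps$.

We also have $\eta\le Cw$. For $w\ge1/4$ this follows from the last inequality. For $w<1/4$ we may assume, after a reflection, that $b\le3/4$. Then $\phi(b)=0$, and $\phi'\le C$ on $(0,3/4]$ by convexity and Lemma \ref{l1}$(\mathbf b)$, which proves the claim. Consequently
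\[
(\eta w)^{(2r+3)/4}=\eta\,\eta^{(2r-1)/4}w^{(2r+3)/4}\le C\eta w^{r+1/2}\le C\eps ,
\]
and $\int\phi_-\le\eta w\le C\delta$ by (\ref{room}). Thus all derivatives of $\I^r\phi_-$ of order less than $r$ are bounded by $C\delta$. For a suitable $C$, the function $e_r\I^r\phi_-+C\delta p$ therefore lies in $\M_i$ for every $i\in R$ with $i<r$. Adding it to $g$ does not increase the distances to these cones, and the sum lies in $\M_{s-2}\cap\M_s$. This proves (\ref{step1}).

If $R=T$ we are done. From now on $R\ne T$, so that $s\ge3$. We decompose $g$ as in (\ref{dec}), and note that $\|g\|\le C$.

\medskip
\noindent\emph{Step 2: a pointwise bound.} Let $r\in R\setminus T$ with $r\le s-3$, and let $x\in A_k$ with $k\ge1$. Compare $g^{(r)}(x)$ with its symmetric average in Lemma \ref{l1}$(\mathbf a)$, taking $w=\delta^{1/2}x/2$. The difference is at most $w^2\sup|g^{(r+2)}|$, the supremum being over $[x/2,3x/2]$. Lemma \ref{l1}$(\mathbf b)$ applies because $r+2\le s-1$. Hence
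\[
d_rg^{(r)}(x)\ge-Cx^{-r-1/2}\big(\delta^{-(2r+1)/4}[v_r]_k+\delta\,[g]_k\big).
\]
Since $a_r\ge(2r+5)/4$, it follows from (\ref{room}) that
\begin{equation}\label{step2}
N_r\big((d_rg^{(r)})_-\,1_{(0,1/2]}\big)\le C\delta .
\end{equation}
The same holds after reflection. In particular, $d_rg^{(r)}\ge-C\delta$ on $[1/4,3/4]$.

\medskip
\noindent\emph{Step 3: the ends.} We construct a layer $\widetilde G$ such that $z=e_s(\widetilde G-G)$ satisfies $\|z\|\le C\delta$ and, for every $r\in R\setminus T$,
\begin{align}
d_r(g+z)^{(r)}&\ge-C\delta\quad\text{on }(0,1/4],\label{E1}\\
d_rz^{(r)}&\ge-C\delta\quad\text{on $[3/4,1)$, and on $[1/4,1)$ if }r\le s-3.\label{E2}
\end{align}

\emph{First case: all orders agree with $s$ at the left end.} Then every $r\in R\setminus T$ satisfies $r\le s-3$. By (\ref{step2}) and Lemma \ref{l2}, there are layers $c_r$ with $\|c_r\|\le C\delta$ and $D^rc_r\ge(d_rg^{(r)})_-$ on $(0,1/2]$. Take $\widetilde G=G+\sum_rc_r$. Then $z\in\M_0$, and (\ref{E1}) and (\ref{E2}) hold.

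\emph{Second case: some $j\in R$ disagrees with $s$ at the left end.} We smooth $G$ with the Sz\'asz--Kantorovich operator
\[
Sv(x)=\sum_{k\ge0}\pi_k(x/\delta)\,\bar v_k,\qquad \pi_k(u)=e^{-u}\frac{u^k}{k!},\qquad \bar v_k=\frac1\delta\int_{k\delta}^{(k+1)\delta}v .
\]
Let $\triangle$ be the forward difference. Then
\begin{equation}\label{der}
(Sv)^{(i)}(x)=\delta^{-i}\sum_{k\ge0}\pi_k(x/\delta)\,\triangle^i\bar v_k=E\,v^{(i)}(X_i),
\end{equation}
where the last expression is used when $v^{(i)}$ is a function. Here $X_i=\delta(Z+U_0+\dots+U_i)$, with $Z$ Poisson of mean $x/\delta$ and the $U$'s uniform on $(0,1)$, all independent. Thus $S$ maps layers to layers, and
\[
EX_i=x+(i+1)\delta/2,\qquad E(X_i-x)^2\le C\delta(x+\delta).
\]
In our uses of (\ref{der}), $x\le1$ and $|\bar v_k|$ is bounded by a polynomial in $k$ and $1/\delta$. By the Poisson tail bound, the terms with $|k\delta-x|>1/8$ then add up to $O(e^{-c/\delta})$. We call them the remote terms.

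We first show that
\begin{equation}\label{cost}
\|SG-G\|\le C\delta .
\end{equation}
On $(0,1/2)$ we have $d_jg^{(j)}=d_jP^{(j)}-D^jG$, and $D^jG$ is nonincreasing. Lemma \ref{l1}$(\mathbf a)$ on $[x/2,x]$ gives
\begin{equation}\label{Dj}
D^jG(x)\le C+Cx^{-j-1/2}[v_j]_k,\qquad x\in A_k,\ k\ge1 .
\end{equation}
Put $\ell=\eps^{2/(2j+1)}$. Write $G=G_1+G_2$, where $G_1$ and $G_2$ correspond to the restrictions of $\mu$ to $(0,\ell]$ and $(\ell,1/2]$.

As $G_1$ vanishes beyond $\ell$, (\ref{Dj}) yields $N_j(D^jG_1)\le C\ell^{j+1/2}+C\eps\le C\eps$. Since $G_1=\I^jD^jG_1$, Lemma \ref{l2} gives $\|G_1\|\le C\eps$. The kernel of $S$ is doubly stochastic on $(0,\infty)$, so $S$ is a contraction in $L^2$. For the same reason, and because $G_1$ is nonnegative and nonincreasing, $\int_JSG_1\le\int_0^{|J|}G_1$ for every interval $J$. Hence $\|SG_1\|\le C\eps$ in either norm.

Next, $t\le2(t-\ell/2)$ for $t>\ell$, so (\ref{Dj}) gives $D^jG_2(0)\le2^sD^jG(\ell/2)\le C$. Because $j\ge1$, it follows that $DG_2\le C$. Because $D^2G_2$ is nonincreasing, it also follows that $D^2G_2(x)\le C/x$. The latter bound implies
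\[
|G_2(y)-G_2(x)-G_2'(x)(y-x)|\le C(y-x)^2/x,\qquad x,y>0 .
\]
We take $y=X_0$ and use this inequality for $x\ge\delta$, and the Lipschitz bound for $x<\delta$. This gives $|SG_2-G_2|\le C\delta$ and proves (\ref{cost}).

We now show that $e_s(SG-G)$ satisfies (\ref{E2}). For $x\ge3/4$, only remote terms contribute to $D^rSG(x)$, and $G$ vanishes. For $r\le s-3$ and $x\ge1/4$, the derivatives of $G$ up to order $r+2$ are bounded on $[1/8,\infty)$. After discarding the remote terms, a second order expansion in (\ref{der}) gives $|D^r(SG-G)(x)|\le C\delta$.

We turn to $x\le1/4$. Let $g_0=P+e_sG$ on $(0,\infty)$, which coincides with $g$ on $(0,1/2)$. Since $(SP)^{(r)}=P^{(r)}+O(\delta)$, the $r$th derivative of $g+e_s(SG-G)$ at $x$ is $(Sg_0)^{(r)}(x)+O(\delta)$. Extend $v_r$ by zero. The function $g_0-v_r$ satisfies restriction $r$ on $(0,1/2)$, so all the terms of $d_r(S(g_0-v_r))^{(r)}(x)$ that are not remote are nonnegative. Applying Lemma \ref{l4} to $v_r$, we obtain
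\begin{equation}\label{smooth}
d_r\big(g+e_s(SG-G)\big)^{(r)}(x)\ge-C\delta-C\eps\,\delta^{-\beta}(\delta+x)^{-\beta},\qquad \beta=\frac{2r+1}4 .
\end{equation}
If $r\notin T$ is not aligned, the last term is at most $C\eps\delta^{-r-1/2}\le C\delta$ in absolute value, by (\ref{room}).

If $r\notin T$ is aligned, we cancel that term with
\[
c_r=C\eps\,\delta^{-\beta}\,\I^r\big[(\delta+\cdot)^{-\beta}\big].
\]
This is a layer, so $e_sc_r$ satisfies every aligned restriction. For $0\le i<r$, and because $\beta$ is not an integer,
\[
0\le D^ic_r\le C\eps\,\delta^{-\beta}\int_0^1(\delta+t)^{r-i-1-\beta}dt\le C\eps\,\delta^{-\beta}+C\eps\,\delta^{-i-1/2}.
\]
The first term on the right is at most $C\delta$, since $a_r=\beta+1$. The second term is absent when $i=0$, since $r>\beta$. So $\|c_r\|\le C\delta$. An order $i\in R$ that is not aligned must be smaller than $r$, and hence lies outside $T$. For such an order, the second term is at most $C\delta$ by (\ref{room}). Thus $c_r$ harms no restriction by more than $C\delta$.

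We take $\widetilde G=SG+\sum_rc_r$, the sum being over the aligned orders outside $T$. Then $\|z\|\le C\delta$, and (\ref{E1}) and (\ref{E2}) hold.

\medskip
\noindent\emph{Step 4: conclusion.} Apply Step 3 also at the right end, to obtain $\widetilde H$, and put
\[
\widetilde g(x)=P(x)+e_s\widetilde G(x)+d_s\widetilde H(1-x).
\]
Then $\widetilde g\in\M_s$ and $\|\widetilde g-m\|\le C\delta$. We claim that $d_r\widetilde g^{(r)}\ge-C\delta$ on $(0,1)$ for every $r\in R\setminus\{s\}$. This implies that $\widetilde g+C\delta p\in\M_0$ and completes the proof.

For $r\notin T$, the claim holds on $(0,1/4]$ and on $[3/4,1)$ by (\ref{E1}), (\ref{E2}) and their reflections. If $r\le s-3$, it holds in between by Step 2 and (\ref{E2}). Otherwise $r=s-2$ and $d_r=-d_s$. Then $d_r\widetilde g^{(r)}$ is concave, and the bound extends to the middle interval.

Let $r=s-1$. By symmetry, we may assume that $r$ disagrees with $s$ at the left end. It then agrees with $s$ at the right end, so $d_r\widetilde g^{(r)}\ge d_rP^{(r)}-D^r\widetilde G$. No order below $s$ is aligned, so $\widetilde G=SG$. By (\ref{der}), $D^r\widetilde G\le\sup D^rG$. This supremum is at most the constant $d_rP^{(r)}$, because $g\in\M_r$.

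Finally, let $r=s-2\in T$. It agrees with $s$ at both ends, and by symmetry it suffices to consider $x\le1/2$. We have $d_r\widetilde g^{(r)}(x)\ge d_rP^{(r)}(x)+D^r\widetilde G(x)$. In the first case of Step 3, this is at least $d_rg^{(r)}(x)\ge0$. In the second case, $D^rG$ is convex, so Jensen's inequality gives $D^r\widetilde G(x)\ge D^rG(x')$ with $x'=x+(r+1)\delta/2$. Therefore
\[
d_r\widetilde g^{(r)}(x)\ge d_rg^{(r)}\big(\min(x',1/2)\big)-C\delta\ge-C\delta .
\]
\hfill$\blacksquare$

\subsection{\textbf{PROOF OF THEOREM \ref{th1}$(\mathbf b)$}}

If $\gamma=1$, take $m_\eps=-c\eps d_sx^s$ and $m_{\eps,r}=0$. Otherwise, fix $r$ with $a_r=1/\gamma$, and let $\tau>0$ be small.

In each case below we prescribe a bounded $m^{(r)}$ such that the restrictions of order higher than $r$ hold. We integrate $r$ times, and add a polynomial of degree less than $r$, independent of $\tau$, to enforce those of lower order. Then $m$ itself serves as $m_{\eps,j}$ for $j\ne r$. All the functions involved are uniformly Lipschitz and bounded, so a fixed multiple of them lies in $\F$.

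\medskip
\noindent\emph{Case 1: $r\notin T$ is not aligned.} Then $r$ is the largest such order. We claim that there is an end at which $r$ disagrees with some $j\in R$, $j\ge r+2$, and also with $r+1$ if $r+1\in R$.

Suppose first that $s-1\notin R$. All orders above $r$ are then aligned. We take $j=s$ and an end at which $r$ disagrees with $s$.

Suppose next that $s-1\in R$, so that all orders above $r$ lie in $T$. If $r+1\notin R$, take the end at which $s-1$ and $s$ disagree. One of these two orders serves as $j$. If $r+1\in R$, take $j=s$ and the end at which $r$ and $r+1$ disagree. Either $r=s-2$, which disagrees with $s$ at both ends, or $r=s-3$, and then $r+1$ agrees with $s$ at both ends. This proves the claim.

After a reflection, the end is the left one. Let $d_rm^{(r)}(x)=x-\tau$. If $r+1\in R$, then $d_{r+1}=d_r$, so the restrictions of higher order hold. The function $m+e_r\I^r[(\tau-\cdot)_+]$ lies in $\M_r$, at $L^2$ distance at most $C\tau^{r+3/2}$ from $m$.

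Now let $h\in\M_0$. Since $m^{(j)}=0$, we have $h-m\in\M_j$. Apply (\ref{dec}) to $h-m$, with $j$ in place of $s$. As $e_j=-e_r$, the layer contributes with a negative sign, so on $(0,1/2)$
\[
\tau-x\le d_r(h-m)^{(r)}(x)\le d_rP^{(r)}(x)\le C\|h-m\|_c .
\]
Letting $x\to0$ gives $\dist_c(m,\M_0)\ge c\tau$. We take $\eps$ proportional to $\tau^{r+3/2}$.

\medskip
\noindent\emph{Case 2: $r$ is aligned.} Put $t=x-1/2$ and $d_rm^{(r)}=|t|^\nu-\tau^\nu$, where $\nu=1$ if $r=s-2$ and $\nu=2$ otherwise. The restrictions of higher order hold, by alignment.

There is a function $\chi$, with compact support in $[2,\infty)$ and $|\chi|\le1$, that has the same moments of orders $0,\dots,r-1$ as $(1-|t|^\nu)_+$. Indeed, call these moments $b_i$, and take bounded functions $\chi_i$ on $[1,2]$ with $\int t^k\chi_i=1_{\{i=k\}}$ for $i,k<r$. Then $\chi(t)=\sum_ib_iA^{-i-1}\chi_i(t/A)$ will do for large $A$.

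Hence $(1-|t|^\nu)_+-\chi$ is the $r$th derivative of a compactly supported function $\Psi$. The function $m+d_r\tau^{r+\nu}\Psi(t/\tau)$ lies in $\M_r$, at $L^2$ distance at most $C\tau^{r+\nu+1/2}=C\tau^{2a_r}$ from $m$. It remains to show that $\|h-m\|_c\ge c\tau^2$ for all $h\in\M_0$.

If $\nu=2$, then $h-m\in\M_s$ and $d_r(h-m)^{(r)}(1/2)\ge\tau^2$. The bound follows from Lemma \ref{l1}$(\mathbf b)$.

If $\nu=1$, let $\zeta\ge0$ be smooth, supported in $[-1/4,1/4]$ and equal to $1$ near $0$. Put
\[
\Xi(t)=2\tau|t|+\zeta(t)(|t|-\tau)^2 .
\]
Near $0$ this equals $t^2+\tau^2$. So $\Xi''$ is smooth and supported in $[-1/4,1/4]$, with derivatives bounded uniformly in $\tau$. For any convex function $\phi$ of $t$,
\[
\int\phi\,\Xi''\,dt=4\tau\phi(0)+\int\zeta(t)(|t|-\tau)^2\,d\phi'(t).
\]
This is nonnegative for $\phi=d_rh^{(r)}$, and equals $-2\tau^2$ for $\phi=d_rm^{(r)}$. Subtracting and integrating by parts, we obtain $2\tau^2\le C\|h-m\|_c$. \hfill$\blacksquare$

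\subsection{\textbf{PROOF OF THEOREM \ref{th2}}}

\emph{Lower bounds.} By Pinsker's inequality, the total variation distance between the laws of the sample under $m$ and $h$ is at most $(nf_1)^{1/2}\|m-h\|_2/(2\sigma)$. Apply Theorem \ref{th1}$(\mathbf b)$ with $\eps=c_1n^{-1/2}$. A test of $\M_r\cap\F$ with level $\alpha_r$ rejects at $m_\eps$ with probability at most $\alpha_r+Cc_1$. For small $c_1$, every separate procedure therefore has power less than $1-\alpha$ at $m_\eps$. Hence $\rho_n^{\rm sep}\ge cn^{-\gamma/2}$. The bound $\rho_n^{\rm joint}\ge cn^{-1/2}$ follows in the same way, by comparing $0$ with $-c_1n^{-1/2}d_sx^s$.

\emph{Upper bounds.} Divide $[0,1]$ into $L=\lfloor f_0n/(16\log n)\rfloor$ equal bins. Let $\widehat m$ be the step function of the bin averages of the $y_i$, with value zero on empty bins. By Chernoff's bound, with probability at least $1-1/n$ every bin contains at least $nf_0/(2L)$ observations. We condition on such a design and write $\widehat m=\bar m+\xi$, where $\bar m$ is the conditional mean.

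On each bin, $|\bar m-m|$ is at most the oscillation of $m$. So $\|\bar m-m\|_c\le1/L$ and $\|\bar m-m\|_*\le L^{-1/2}$. The values of $\xi$ on the bins are independent centred normal variables, with variances at most $CL/n$. Kolmogorov's inequality gives $\|\xi\|_c=O_p(n^{-1/2})$. Every interval consists of a union of consecutive bins and at most two parts of bins. Hence $\|\xi\|_*$ is at most three times the maximum of $L^2$ normal variables, in absolute value, each with variance at most $C/n$. Uniformly over $\F$, we conclude that
\[
\|\widehat m-m\|_c=O_p(n^{-1/2}),\qquad \|\widehat m-m\|_*=O_p\big((\log n/n)^{1/2}\big).
\]

For either norm, let $t_n$ be a multiple of the corresponding rate such that $\|\widehat m-m\|\le t_n$ with probability at least $1-\alpha/|R|$. The joint test rejects when $\dist_c(\widehat m,\M_0)>t_n$. It has level $\alpha$, and its power is at least $1-\alpha$ when $\dist_c(m,\M_0)>2t_n$. This proves $(\mathbf a)$.

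The separate test of order $r$ rejects when $\dist(\widehat m,\M_r)>t_n$. We use the cusum norm if $\gamma=1$ and the scan norm otherwise. Each test has level $\alpha/|R|$. If $\|\widehat m-m\|\le t_n$ and no test rejects, then $\dist(m,\M_r)\le2t_n$ for all $r$. Theorem \ref{th1}$(\mathbf a)$ then gives $\dist_c(m,\M_0)\le Ct_n^\gamma$. This proves $(\mathbf b)$.

For $(\mathbf c)$, take $m_n=m_\eps$ with $\eps=n^{-1/2}/\log n$. The total variation distances above tend to zero, while $n^{1/2}\dist_c(m_n,\M_0)\to\infty$. \hfill$\blacksquare$

\subsection{\textbf{PROOF OF COROLLARY \ref{cor2}}}

Choose $r$ to maximize $\Delta_n=\dist_2(m_n,\M_r)$. By (\ref{main}), $n^{1/2}\Delta_n\to\infty$. Let $\theta$ be the unit vector in the direction of $m_n$ minus its projection on $\M_r$. Then $\int\theta m\le0$ for $m\in\M_r$, and $\int\theta m_n=\Delta_n$. For $m\in\F$, the statistic $n^{-1}\sum_iy_i\theta(x_i)/f(x_i)$ has mean $\int\theta m$ and variance at most $(1+\sigma^2)/(nf_0)$. We reject $\M_r$ when it exceeds $\Delta_n/2$, and apply Chebyshev's inequality. \hfill$\blacksquare$

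\subsection{\textbf{PROOF OF PROPOSITION \ref{prop}}}

$(\mathbf a)$ Any $g\in\mathcal C$ is continuous, and is first nonincreasing and then nondecreasing. Its projection $\Pi g$ on $\M_1$ is the derivative of the greatest convex minorant of its primitive, see \cite{RWD}. So $\Pi g$ is either a constant in the range of $g$, or equals $g(\max(x,x_1))$ with $g$ nondecreasing beyond $x_1$. In both cases $\Pi g\in\mathcal C$. Finally, $\|m-\Pi g\|_2\le2\|m-g\|_2+\dist_2(m,\M_1)$.

$(\mathbf b)$ Take $g\in\mathcal C$ within $2\eps$ of $m$, and put $\delta=\eps^{2/5}$. Lemma \ref{l1}$(\mathbf a)$ on $[\delta/2,\delta]$ gives $g'(\delta)\ge-C\delta$. With $b=C+\lambda$, the function $\phi=(\lambda x-b\delta-g')_+$ vanishes beyond $\delta$ and is bounded by $(g')_-$. Hence $\|\I^1\phi\|_2\le C\eps$, by the proof of Lemma \ref{l3}. The function $g-\I^1\phi+b\delta x$ has derivative $\max(g'+b\delta,\lambda x)$, so it lies in $\mathcal C\cap\M_1$.

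Conversely, $m=\lambda(x-\tau)^2/2$ lies in $\mathcal C$, within $C\tau^{5/2}$ of $\M_1$. If $h\in\mathcal C\cap\M_1$, then $h-m$ is convex with initial slope at least $\lambda\tau$. Its slope is thus at least $\lambda\tau$ everywhere, and $\|h-m\|_2\ge c\lambda\tau$. \hfill$\blacksquare$

\section{\textbf{APPENDIX B}}

Fix a smooth even probability density $\kappa$ supported in $(-1,1)$.

\begin{lemma}\label{l1}
$(\mathbf a)$ Suppose that $g-v\in\M_r$ and $J=[x-w,x+w]\subset[0,1]$. Then
\[
\int d_rg^{(r)}(x+wt)\,\kappa(t)\,dt\ge-Cw^{-r-1/2}\|v1_J\|_* .
\]
$(\mathbf b)$ Let $g\in\M_s$ and $0\le i\le s-1$. On any fixed compact subset of $(0,1)$, $|g^{(i)}|\le C\|g\|_c$. Moreover, $|g^{(i)}|\le C2^{k(i+1/2)}[g]_k$ on $[2^{-k-2},3\cdot2^{-k-1}]$ for $k\ge1$.
\end{lemma}

\begin{proof}
Let $V$ be the primitive of $v$ that vanishes at $x$. After $r+1$ integrations by parts, the $\kappa$-average of $v^{(r)}$ is bounded in absolute value by $Cw^{-r-1}\sup_J|V|$. This gives $(\mathbf a)$.

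The same computation bounds the $\kappa$-averages of $g^{(i)}$, at a fixed width, by $C\|g\|_c$. The monotone function $g^{(s-1)}$ lies between two such averages, one taken on each side of the point. Each lower derivative differs from its own average by at most a bound for the next derivative. Downward induction gives the first claim of $(\mathbf b)$, and rescaling gives the second.
\end{proof}

\begin{lemma}\label{l2}
Let $\phi\ge0$ and $1\le r\le s-1$. Then $\|\I^r\phi\|\le CN_r(\phi)$. Moreover, there is a layer $G$ with $D^rG\ge\phi$ and $\|G\|\le CN_r(\phi)$.
\end{lemma}

\begin{proof}
Let $b_k=2^{-k(r+1/2)}\sup_{A_k}\phi$, and put
\[
G(x)=C\sum_{k\ge0}b_k2^{k/2}(1-2^{k-1}x)_+^{s-1}.
\]
Each term is a layer. For large $C$, the $k$th term alone ensures that $D^rG\ge\phi$ on $A_k$. On $A_j$, both $G$ and $\I^r\phi$ are bounded by $C2^{j/2}b_j'$, where
\[
b_j'=\sum_{k\le j+1}2^{(k-j)/2}b_k .
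\]
By Young's inequality, $\|b'\|_{\ell^q}\le C\|b\|_{\ell^q}$. For $q=2$ this gives the $L^2$ bounds. For $q=\infty$ it bounds both functions by $CN_r(\phi)x^{-1/2}$, and the scan norm of $x^{-1/2}$ is $2$.
\end{proof}

\begin{lemma}\label{l3}
Let $1\le r\le s-1$, and let $g\in L^2(0,1)$ have a monotone $r$th derivative. There is a function $\widetilde g$ with $d_r\widetilde g^{(r)}=(d_rg^{(r)})_+$ such that, in each of the three norms,
\[
\|\widetilde g-g\|\le C\dist(g,\M_r).
\]
\end{lemma}

\begin{proof}
After a reflection, we may assume that $d_rg^{(r)}$ is nondecreasing, so that $\phi=(d_rg^{(r)})_-$ is nonincreasing. Take $\widetilde g=g+e_r\I^r\phi$, and let $v$ satisfy $g-v\in\M_r$.

For $x\in A_k$, $k\ge1$, Lemma \ref{l1}$(\mathbf a)$ on $[x/2,x]$ gives $\phi(x)\le Cx^{-r-1/2}[v]_k$. On $A_0$ we have $\phi\le\phi(1/2)$. So $N_r(\phi)\le C\|v\|$, and Lemma \ref{l2} settles the $L^2$ and scan norms.

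For the cusum norm, let $b=\sup\{x:\phi(x)>0\}$, and put $\theta(t)=(t-a)_+^r(b'-t)_+^r$ with $0<a<b'<b$. The total variation of $\theta^{(r)}$ is at most $Cb^r$. Integration by parts, justified by mollifying $\theta$, gives
\[
\int\theta\phi=-\int\theta\,d_rg^{(r)}\le\Big|\int\theta^{(r)}v\Big|\le Cb^r\|v\|_c .
\]
Letting $a\to0$ and $b'\to b$, we find $\int_0^{b/2}t^r\phi\le C\|v\|_c$. As $\phi$ is nonincreasing, the same bound holds for $\int_0^bt^r\phi$. Finally, $\|\I^r\phi\|_c=\int_0^bt^r\phi(t)\,dt/r!$.
\end{proof}

\begin{lemma}\label{l4}
Let $v\in L^2(0,1)$ be extended by zero, and let $\beta=(2r+1)/4$. Then, for $x\ge0$,
\[
|(Sv)^{(r)}(x)|\le C\|v\|_*\,\delta^{-\beta}(\delta+x)^{-\beta}.
\]
\end{lemma}

\begin{proof}
Put $u=x/\delta$. If $u\le1$, use (\ref{der}) and $|\bar v_k|\le\delta^{-1/2}\|v\|_*$.

If $u>1$, let $V_k=\delta^{-1}\int_x^{k\delta}v$. Then $\bar v_k=\triangle V_k$ and $|V_k|\le\delta^{-1/2}|k-u|^{1/2}\|v\|_*$. Since $\pi_k'=\pi_{k-1}-\pi_k$, summation by parts gives
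\[
(Sv)^{(r)}(x)=\delta^{-r}\sum_k\pi_k^{(r+1)}(u)V_k .
\]
Differentiating the identity $\sum_k\pi_k(u+a)\pi_k(u+b)/\pi_k(u)=e^{ab/u}$ in $a$ and $b$ shows that
\[
\sum_k\pi_k^{(r+1)}(u)^2/\pi_k(u)=(r+1)!\,u^{-r-1}.
\]
Also $\sum_k\pi_k(u)|k-u|\le u^{1/2}$. The Cauchy--Schwarz inequality now yields
\[
|(Sv)^{(r)}(x)|\le C\|v\|_*\,\delta^{-r-1/2}u^{1/4-(r+1)/2}=C\|v\|_*\,\delta^{-\beta}x^{-\beta}. \qedhere
\]
\end{proof}

\end{document}
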